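# Ranked information states: optimal groundings for sensor-based robot tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task written in linear temporal logic (LTL) over a robot's hidden states can be determined by the robot's actions and observations, and yet have no LTL description in terms of actions, observations, and sets of possible states. We determine what a finite robot system with $n$ states must track instead. It suffices to track a *ranking* of the states. Every LTL task determined by the actions and observations is then specifiable over actions, observations, and rankings, by one fixed substitution. The ranking filter has $n!$ states, and in the worst case no smaller filter will do, even one tailored to the task. For tasks that the history does not determine, we ask for a specification of the histories that guarantee success. For systems with at least two actions, and formulae that may mention states, actions, and observations, we prove a trichotomy: one fixed filter suffices, or it suffices once a task-dependent clock is added, or every finite group is needed. The worst-case filter size is at most $n!$ in the first case and doubly exponential in the formula size in the other two.

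## I. Introduction

Designers describe tasks in terms of the world, while robots have access only to their own actions and observations. A specification must therefore be carried from one vocabulary to the other. Sakçak, Shell, and O'Kane [1] made the choice of vocabulary, the *grounding*, an object of study. They distinguished whether a grounding determines a task (*posability*) from whether a formula over that grounding can express it (*specifiability*). They then compared three groundings: states, action/observation histories, and nondeterministic information states (I-states), which are sets of possible states.

That comparison raises a design question. What must a robot keep track of, so that every LTL task determined by its history can also be written in LTL over what it keeps?

Consider a robot at an unknown position on a ring of $n$ cells. It can advance, wait, or operate a turntable that exchanges cells 1 and 2. Its only sensor fires when it rests in cell 1, the dock. The task is to dock at some time and eventually park in the starting cell. This has a short formula over states, and the history determines whether it is satisfied. We will see that every filter over which it can be written in LTL has at least $n!$ states. Actions and observations alone are therefore inadequate, and for $n\ge4$ adding I-states does not help.

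This paper answers the design question for finite systems.

1. **A universal grounding** (Theorem 1). A filter that keeps the $n$ states in a suitable order serves all history-determined LTL tasks at once. Translation replaces each state proposition by a fixed formula, adding polynomially many subformulae.
2. **Exact optimality** (Theorem 2). The resulting bound of $n!$ filter states is attained for every $n\ge2$, with three actions and a one-bit sensor.
3. **A classification for the remaining tasks** (Theorem 3). When the history does not determine success, a plan must produce histories that guarantee it. For formulae over states, actions, and observations, we classify all systems with at least two actions by the filters needed to specify such guarantees. The class of a system is computable in polynomial time.

After related work (§II) and preliminaries (§III), we define tasks and filters (§IV), treat history-determined tasks (§V) and guarantees (§VI), assemble the classification (§VII), and conclude (§VIII).

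## II. Related work

Information spaces [2] support a theory of minimal sufficient representations for a given task or policy [3], recently applied to scene graphs [4]. Temporal-logic synthesis under partial observation also builds its automata from the given formula [5], [6]. Here a single filter must serve a whole specification language, and the temporal reasoning is left to the logic.

The model and the notion of posability come from [1]. Lemma 5 of that paper asserts that a state-trace LTL task which is action/observation-trace posable has an action/observation-trace LTL formula. Theorem 2 shows that this is false. The product automaton in the sketched proof inherits cycles from the robot and need not be counter-free. Theorem 1 supplies a correct replacement.

In logical terms, this is a question of Beth definability, which is known to fail for linear temporal logics [7]. Recent work decides whether an interpolant exists for a given pair of formulae [8]. We ask for the smallest enrichment of the vocabulary that restores definability for all formulae over a given system.

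The closest general tools are the idempotent-stabilizer theorem of Le Saëc, Pin, and Weil [9] and Colcombet's deterministic factorizations [10]. The existence of *some* finite filter in Theorem 1 can be derived from them, by working in a monoid of up to $2^{n^2}$ relations. To our knowledge, the exact bound and the classification are new.

Several ingredients are classical. Runs of automata are ordered lexicographically in, for example, [11], [12]. Order-preserving automata are counter-free [13], and our Lemma 2 uses an induction on images in the style of Wilke [14]. Our test for ambiguity is the criterion of Weber and Seidl [15]. Droste and Gastin [12] relate polynomial ambiguity to first-order logic for automata that are assumed aperiodic. We make no such assumption, and we also prove a converse for each individual system.

## III. Preliminaries

We write $[n]=\{1,\dots,n\}$. Time starts at 1.

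### A. Robots and traces

**Definition 1 (Robot transition system [1]).** A system $R=(X,U,f,h,Y,X_0)$ has states $X$, actions $U$, observations $Y$, and initial states $X_0\subseteq X$. It assigns nonempty sets $f(x,u)\subseteq X$ of successors and $h(x,u,x')\subseteq Y$ of readings.

Throughout, these sets are finite and nonempty, $n=|X|$, and $\Sigma=U\times Y$. For a letter $a=(u,y)$ there is an *edge* $x\xrightarrow{a}x'$ when $x'\in f(x,u)$ and $y\in h(x,u,x')$. Every action is thus available at every state. We discard states unreachable from $X_0$.

A path is written as a word $(x_1,a_1)(x_2,a_2)\cdots$, and its *label* is $\operatorname{lab}(\pi)=a_1a_2\cdots$. A *loop at $x$* is a nonempty finite path from $x$ to $x$. The set $\Omega_R$ of *complete traces* consists of the infinite paths from $X_0$. The label of a trace is its *history*, and a word in $\Sigma^{\mathbb N}$ is *feasible* if it is the history of some trace.

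### B. Temporal logic

LTL has Boolean connectives, next ($\bigcirc$), and until ($\mathsf U$), from which eventually ($\Diamond$) and always ($\Box$) are derived. The *size* of a formula is its number of distinct subformulae. A *complete-trace formula* has a proposition for each state, action, and observation. A *state-trace formula* uses only the state propositions.

A nondeterministic Büchi automaton is *counter-free* if, whenever a state has a loop reading $w^k$ with $k\ge1$, it has a loop reading $w$. We use three standard facts.

- **(F1)** For each LTL formula there is $k_0$ such that, for all finite words $\alpha,\beta$, infinite words $\gamma$, and $k\ge k_0$, the formula has the same truth value on $\alpha\beta^k\gamma$ and $\alpha\beta^{k+1}\gamma$ [16].
- **(F2)** A set of infinite words is LTL-definable if and only if some counter-free Büchi automaton accepts it [16, Theorem 1.1].
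- **(F3)** A formula of size $k$ has a Büchi automaton with $2^{O(k)}$ states [17]. A Büchi automaton with $s$ states has an equivalent deterministic Rabin automaton with $2^{O(s\log s)}$ states [18].

## IV. Tasks and filters

**Definition 2 (Posable task; guarantee).** A *task* is a set $T\subseteq\Omega_R$. It is *posable* if traces with the same history agree on membership in $T$. We write $T^\exists$ for the set of traces that share a history with some member of $T$. The *guarantee* of $T$ is
$$T^\forall=\Omega_R\setminus(\Omega_R\setminus T)^\exists .$$
The task defined by a formula $\varphi$ is denoted $T_\varphi$.

Our "posable" is the action/observation-trace posability of [1]. The guarantee is the largest posable subset of $T$. A *plan* chooses each action from the history so far, and *achieves* $T$ if all its executions lie in $T$. The executions of a plan form a posable set, so a plan achieves $T$ exactly when it achieves $T^\forall$.

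**Definition 3 (Filter; support).** A *filter* $F=(Q,q_1,\delta)$ has a finite state set $Q$, an initial state $q_1$, and an update map $\delta:Q\times\Sigma\to Q$. It *annotates* a history as
$$(q_1,a_1)(q_2,a_2)\cdots,\qquad q_{t+1}=\delta(q_t,a_t).$$
It *supports* $T$ if some LTL formula, with arbitrary subsets of $Q\times\Sigma$ as propositions, holds on the annotated history of a trace exactly when that trace is in $T$.

Supported tasks are posable, and the tasks supported by $F$ are closed under complement in $\Omega_R$. The one-state filter gives action/observation-trace LTL. The usual subset filter, with $2^n$ states, adds the I-states.

We write $q\cdot w$ for the state reached from $q$ by reading $w$. A finite group *divides* $F$ if it is a homomorphic image of a submonoid of the monoid of maps $q\mapsto q\cdot w$. The next lemma says that group computations cannot be left to the formula.

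**Lemma 1.** Let $\Gamma$ be a finite alphabet and $s\mapsto\langle s\rangle$ a morphism from $\Gamma^*$ onto a finite group $G$. Let $\kappa:\Gamma^*\to\Sigma^*$ be a morphism, $v\in\Sigma^*$, and $T$ a posable task. Suppose that for all $s\in\Gamma^*$ and $g\in G\setminus\{1\}$ there is $\xi\in\Sigma^{\mathbb N}$ with this property: whenever $\langle s'\rangle\in\{1,g\}$, the history $v\,\kappa(ss')\,\xi$ is feasible, and its traces lie in $T$ exactly when $\langle s'\rangle=1$.

Then every filter supporting $T$ has at least $|G|$ states, and $G$ divides it.

*Proof.* Form the graph on $Q$ with edges $q\to q\cdot\kappa(b)$ for $b\in\Gamma$. Choose $s$ so that $q=q_1\cdot v\kappa(s)$ lies in a strongly connected component that no edge leaves.

Suppose that $q\cdot\kappa(s')=q$ with $g=\langle s'\rangle\ne1$, and take $\xi$ for $s$ and $g$. The annotations of $v\kappa(s)\kappa(s')^k\xi$ have the form $\alpha\beta^k\gamma$. When $k$ is a multiple of the order of $g$, the supporting formula is true for $k$ and false for $k+1$. This contradicts (F1), so every word returning $q$ to itself has value 1.

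If $q\cdot\kappa(s')=q\cdot\kappa(s'')$, appending a word that leads back to $q$ shows that $\langle s'\rangle=\langle s''\rangle$. Thus $q\cdot\kappa(s')$ determines $\langle s'\rangle$, which gives both conclusions. ∎

## V. Specifications for posable tasks

### A. The ranking filter

**Definition 4 (Ranking filter).** The states of $F_{\rm rank}$ are the $n!$ bijections $r:X\to[n]$. The initial ranking $r_1$ puts $X_0$ first. Given $r_t$ and $a_t$, let
$$\operatorname{key}_t(x')=\min\big(\{r_t(x): x\xrightarrow{a_t}x'\}\cup\{n+1\}\big).$$
The ranking $r_{t+1}$ sorts $X$ by increasing key, breaking ties by a fixed order on $X$.

The filter uses $O(n\log n)$ bits. An update costs one pass over the edges and one sort.

Define the *parent map* $p_t:[n+1]\to[n+1]$ by $p_t(r_{t+1}(x'))=\operatorname{key}_t(x')$ and $p_t(n+1)=n+1$. Sorting makes $p_t$ nondecreasing. By construction,
$$x\xrightarrow{a_t}x'\ \Longrightarrow\ p_t(r_{t+1}(x'))\le r_t(x),\tag{1}$$
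$$p_t(r_{t+1}(x'))=r_t(x)\ \Longrightarrow\ x\xrightarrow{a_t}x'.\tag{2}$$

For any nondecreasing maps $p_1,p_2,\ldots:[N]\to[N]$, call a sequence $(m_t)$ a *thread* if $m_t=p_t(m_{t+1})$ for all $t$. There is a pointwise least thread, namely
$$m_t=\lim_{s\to\infty}\,(p_t\circ\cdots\circ p_s)(1).\tag{3}$$
Indeed, the expression is nondecreasing in $s$, its limit is a thread, and monotonicity puts it below every thread.

Below, $[\![\,\cdot\,]\!]$ denotes a formula that expresses the enclosed condition at the current time.

**Lemma 2.** For each $N$ there are LTL formulae $[\![m=i]\!]$, $i\in[N]$, over propositions $[\![p(j)=i]\!]$, that define the least thread of every sequence of nondecreasing self-maps of $[N]$. Together they have $O(N^3)$ subformulae.

*Proof.* We use induction on $N$, the case $N=1$ being trivial. Let $N\ge2$. Call $t$ *active* if $p_t$ is not the identity. A nondecreasing map at an active time omits some value. Let $d_t$ be the least value omitted by $p_s$, where $s\ge t$ is the first active time. If there is no such time, put $d_t=N$.

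The map $p_t$ sends $[N]\setminus\{d_{t+1}\}$ into $[N]\setminus\{d_t\}$. For active $t$ this holds because $d_t$ is omitted. Otherwise $p_t$ is the identity and $d_t=d_{t+1}$. Let $e_t:[N-1]\to[N]\setminus\{d_t\}$ be the increasing bijection. Then
$$p'_t=e_t^{-1}\circ p_t\circ e_{t+1}$$
is a nondecreasing self-map of $[N-1]$. The maps $e_t$ give an order-preserving bijection from the threads of $p'$ to the threads of $p$ that avoid every $d_t$.

The least thread $m$ of $p$ avoids every $d_t$. If $s\ge t$ is the first active time, then $m_t=m_s$ is in the image of $p_s$. If there is no such time, then $m_t=1\ne N$. Hence $m_t=e_t(m'_t)$, where $m'$ is the least thread of $p'$.

It remains to count subformulae. Let $\mathit{idle}$ say that the current map is the identity, and let $\mathit{omit}_i$ say that its least omitted value is $i$. Then $[\![d=i]\!]$ is $\mathit{idle}\ \mathsf U\ \mathit{omit}_i$, with the extra disjunct $\Box\,\mathit{idle}$ when $i=N$. These formulae and all the $[\![d\le i]\!]$ take $O(N^2)$ subformulae.

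We have $e_t(i)=i+1$ if $d_t\le i$, and $e_t(i)=i$ otherwise. So $[\![p'(j)=i]\!]$ is a fixed Boolean combination of four propositions about $p$, of $[\![d\le i]\!]$, and of $\bigcirc[\![d\le j]\!]$. Each $[\![m=i]\!]$ is obtained similarly from the formulae for $m'$. One induction step therefore adds $O(N^2)$ subformulae. ∎

**Theorem 1.** Let $R$ have $n$ states and $E$ edges. There are LTL formulae $\theta_x$, $x\in X$, over actions, observations, and the propositions $[\![r(x)=i]\!]$, with $O(n^3+E)$ subformulae in total, such that the following holds. If $\varphi$ is a complete-trace formula and $T_\varphi$ is posable, then replacing each state proposition $x$ in $\varphi$ by $\theta_x$ gives a formula specifying $T_\varphi$.

In particular, $F_{\rm rank}$ supports every posable LTL task.

*Proof.* Take a trace $\omega=(x_1,a_1)(x_2,a_2)\cdots$, with rankings $r_t$, parent maps $p_t$, and least thread $m$. By (1) and monotonicity,
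$$(p_t\circ\cdots\circ p_s)(1)\le(p_t\circ\cdots\circ p_s)(r_{s+1}(x_{s+1}))\le r_t(x_t).$$
So $m_t\le r_t(x_t)\le n$, and we may define $\hat x_t=r_t^{-1}(m_t)$.

Since $m_1\le r_1(x_1)\le|X_0|$, we have $\hat x_1\in X_0$. By (2), $\hat x_t\xrightarrow{a_t}\hat x_{t+1}$. Thus $\hat\omega=(\hat x_1,a_1)(\hat x_2,a_2)\cdots$ is a trace with the same history as $\omega$. By posability, $\omega\models\varphi$ if and only if $\hat\omega\models\varphi$.

It now suffices to make $\theta_x$ hold at time $t$ exactly when $\hat x_t=x$. Let $[\![x\to x']\!]$ be the disjunction of the letters on edges from $x$ to $x'$. Starting from $[\![\operatorname{key}(x')\le0]\!]=\bot$, define for $i\le n$
$$[\![\operatorname{key}(x')\le i]\!]=[\![\operatorname{key}(x')\le i-1]\!]\ \vee\ \bigvee_x\big([\![r(x)=i]\!]\wedge[\![x\to x']\!]\big).$$
These give $[\![\operatorname{key}(x')=i]\!]$ for all $i\le n+1$. For $j\le n$ put
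$$[\![p(j)=i]\!]=\bigvee_{x'}\big(\bigcirc[\![r(x')=j]\!]\wedge[\![\operatorname{key}(x')=i]\!]\big);$$
for $j=n+1$ the value is constant. Apply Lemma 2 with $N=n+1$, and set
$$\theta_x=\bigvee_{i\le n}\big([\![r(x)=i]\!]\wedge[\![m=i]\!]\big).$$
The total number of subformulae is $O(n^3+E)$. ∎

The surrogate state $\hat x_t$ depends on future observations, so the robot cannot in general compute it online. The filter uses only the past, and the formula supplies the look-ahead.

The ranking grounding also subsumes I-states, although the filter does not store them.

**Corollary 1.** Let $T$ be defined by an LTL formula that mixes state, action, observation, and I-state propositions. Then $F_{\rm rank}$ supports $T$ if and only if $T$ is posable.

*Proof.* Only sufficiency needs proof. By induction, the states possible at time $t$ are the first $c_t$ states of $r_t$, where
$$c_1=|X_0|,\qquad c_{t+1}=|\{x':\operatorname{key}_t(x')\le c_t\}|.$$
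The traces $\omega$ and $\hat\omega$ have the same I-states. So the substitution of Theorem 1 specifies $T$ by a formula over the letters $(r_t,a_t,c_t)$.

Take a counter-free automaton for this formula, and let it compute $c_t$ in an additional state component. Each letter $(r,a)$ updates that component by a nondecreasing map. A periodic point of a nondecreasing map is fixed. Hence, along a loop reading $w^k$, the component returns to its value after each copy of $w$. The original automaton then reads a $k$-th power, and so has a loop on one copy. The new automaton is therefore counter-free, and (F2) applies. ∎

### B. Optimality

**Example 1 (Dock and return).** For $n\ge2$, the system $R_n$ has $X=X_0=[n]$ and three deterministic actions. The action *rot* adds one cyclically, *swap* exchanges 1 and 2, and *wait* does nothing. The observation is 1 if $x=x'=1$, and 0 otherwise. Writing $\mathbf x$ for the proposition of cell $x$, the task of §I is
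$$\varphi_n=\Diamond(\mathbf 1\wedge\bigcirc\mathbf 1)\ \wedge\ \bigvee_{x\in[n]}(\mathbf x\wedge\Diamond\Box\,\mathbf x).$$

**Theorem 2.** The state-trace formula $\varphi_n$ defines a posable task of $R_n$. The least number of states of a filter supporting that task is exactly $n!$.

*Proof.* If a history never reports 1, all its traces violate $\varphi_n$. If it does report 1, the state at that time is known. All actions are permutations, so the entire trace is then known. The task is therefore posable, and Theorem 1 gives the upper bound.

For the lower bound, apply Lemma 1 with $\Gamma=\{\mathit{rot},\mathit{swap}\}$, $G=S_n$, $v$ empty, and $\kappa(u)=(u,0)$. Both actions move cell 1, so both always produce observation 0.

Given $s$ and $g\ne1$, choose a cell $z$ moved by $g$, and let $x$ be the cell that $s$ sends to $z$. Let $\xi$ be the label of the path that rotates from $z$ to 1, waits once, rotates to $x$, and waits forever.

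For every $s'$, the history $\kappa(ss')\xi$ has exactly one trace. That trace is at $z$ after $ss'$, then docks, then parks at $x$. It started at $x$ exactly when $\langle s'\rangle$ fixes $z$. So it satisfies $\varphi_n$ when $\langle s'\rangle=1$ and violates $\varphi_n$ when $\langle s'\rangle=g$. Lemma 1 gives at least $n!$ states. ∎

## VI. Specifications for guarantees

We now drop posability and ask which filters support $T_\varphi^\forall$. The answer depends on two properties of loops.

**Definition 5 (Types).** A state is *ambiguous* if it has two different loops with the same label. It is *branching* if it has two loops of the same length with different labels. A system has

- *type I* if no state is ambiguous;
- *type II* if some state is ambiguous, but no ambiguous state is branching;
- *type III* if some state is both ambiguous and branching.

Each property is a reachability question on pairs of states with one flag bit. The type is therefore computable in polynomial time.

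**Example 2.** Every system with deterministic motion has type I, whatever its sensor noise and initial uncertainty. A sensorless robot that may drift between two cells while waiting, and whose only other action takes it to an absorbing state, has type II. A sensorless robot in a corridor whose left and right moves may fail has type III.

### A. Upper bounds

Let $F^\circ$ be the filter of Definition 4, computed using only the edges that lie inside strongly connected components of $R$. It has $n!$ states, and (1) and (2) hold for those edges.

**Lemma 3.** Suppose that a nonempty word $w$ returns some state $r$ of $F^\circ$ to itself. If $x$ is not ambiguous and has a loop labelled $w^k$, then $x$ has a loop labelled $w$.

*Proof.* Let $\zeta$ be the given loop. Let $P=p_1\circ\cdots\circ p_{|w|}$ be the composite of the parent maps obtained by reading $w$ from $r$. The edges of $\zeta$ lie inside one component, so (1) gives $P^k(r(x))\le r(x)$.

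Since $P$ is nondecreasing, the sequence $P^j(r(x))$ is monotone and reaches a fixed point. That fixed point is at most $r(x)$, so it equals $r(z)$ for some state $z$. By (2), there are a loop $\nu$ at $z$ labelled $w$ and a path $\pi$ from $z$ to $x$ labelled $w^j$, for some $j\ge1$. (No intermediate value equals $n+1$, because every parent map fixes $n+1$.)

The path $\pi$ lies inside one component, so there is a path $\tau$ from $x$ to $z$. The loops $\tau\nu^{kj}\pi$ and $\tau\pi\zeta^j$ at $x$ have the same label, and hence coincide. After $|\tau|+j|w|$ steps, the first is at $z$ and the second is at $x$. So $z=x$. ∎

Let $C_m$ be the *clock*: the filter that counts time modulo $m$.

**Lemma 4.** Let $\varphi$ be a complete-trace formula. If $R$ has type I, then $F^\circ$ supports $T_\varphi^\exists$. If $R$ has type II, then $F^\circ\times C_m$ supports $T_\varphi^\exists$ for some $m$. In both cases, the annotated histories of traces in $T_\varphi$ form an LTL-definable subset of $(Q\times\Sigma)^{\mathbb N}$.

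*Proof.* Let $\mathcal A$ be a counter-free Büchi automaton for $\varphi$ over $X\times\Sigma$, with state set $S$. Put $m=1$ for type I and $m=(n|S|)!$ for type II. Write $F^\circ\times C_m=(Q,q_1,\delta)$.

Define an automaton $\mathcal B$ on $X\times S\times Q$ with transitions
$$(x,s,q)\xrightarrow{(q,a)}(x',s',\delta(q,a))\quad\text{whenever } x\xrightarrow{a}x' \text{ and } s\xrightarrow{(x,a)}s'.$$
It starts with $x\in X_0$, $s$ initial, and $q=q_1$, and it inherits acceptance from $\mathcal A$. It accepts exactly the annotated histories of traces in $T_\varphi$. By (F2), it suffices to show that $\mathcal B$ is counter-free.

Suppose that $(x,s,q)$ has a loop reading $\tilde w^k$, with $\tilde w$ nonempty and $k\ge2$. Let $w$ be the projection of $\tilde w$ to $\Sigma$. Each copy of $\tilde w$ begins with the filter state $q$. So $q\cdot w=q$, and $\tilde w$ is the annotation of $w$ from $q$. It remains to find a loop labelled $w$ at $(x,s)$ in the product of $R$ and $\mathcal A$.

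If $x$ is not ambiguous, Lemma 3 gives a loop $\nu$ at $x$ labelled $w$. The given loop must project to $\nu^k$, since $x$ has only one loop with that label. So $\mathcal A$ has a loop at $s$ reading $\nu^k$, and hence one reading $\nu$, as required.

If $x$ is ambiguous, then $R$ has type II and $x$ is not branching. A shortest loop at $(x,s)$ has length at most $n|S|$, so its length divides $m$. Also $m$ divides $|w|$, because the clock returns to its value. Some power of that shortest loop therefore has length $|w|$; call its label $w'$. The words $w'^k$ and $w^k$ label loops at $x$ of the same length, so $w'=w$. ∎

### B. Lower bounds

In this subsection $|U|\ge2$. An ambiguous state allows a trace to carry a word that the history does not reveal. To describe such words we use LTL on nonempty finite words, where $\bigcirc$ and $\mathsf U$ require their witnesses to lie within the word.

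**Lemma 5.** Let $x$ be ambiguous, let $B$ be a finite alphabet, and let $(z_b)_{b\in B}$ be distinct loops at $x$ of equal length. There are words $v,v'\in\Sigma^*$ and $\xi\in\Sigma^{\mathbb N}$ such that, for all $j\ge1$, the histories
$$\eta(b_1\cdots b_j)=v\ v'\operatorname{lab}(z_{b_1})\cdots v'\operatorname{lab}(z_{b_j})\ \xi$$
are feasible and the following holds.

For each finite-word formula $\chi$ over $B$ there is a complete-trace formula $\varphi$, of size linear in that of $\chi$, such that $\eta(b_1\cdots b_j)$ is the history of a trace in $T_\varphi$ exactly when some model $b'_1\cdots b'_j$ of $\chi$ has $\operatorname{lab}(z_{b'_i})=\operatorname{lab}(z_{b_i})$ for all $i$.

*Proof.* **Blocks.** Let $\alpha\ne\beta$ be loops at $x$ with the same label, of length $\ell$. Fix $b_0\in B$ and an integer $J$ with $J\ell\ge|z_{b_0}|+4\ell$. Define a marker $\mu=\alpha^J\beta$ and *blocks*
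$$\rho_b=\mu\,\alpha\,z_b\quad(b\in B),\qquad \rho_{\rm end}=\mu\,\beta\,z_{b_0}.$$
These are distinct loops of a common length $L=J\ell+D$, where $J\ell\ge D+2\ell$.

We claim that in a concatenation of blocks, $\mu$ occurs only at the starts of blocks. The initial $\alpha^J$ of an occurrence meets at most two of the block-initial copies of $\alpha^J$, and has at most $D$ positions outside them. So it overlaps one of those copies in at least $\ell$ positions. Reading rightwards from either start, the period $\ell$ therefore first fails at the same position. Since $\beta\ne\alpha$, that failure lies inside $\mu$, at a fixed distance from its start. The two starts thus coincide.

**The formula.** Let $u$ be an action different from the first action of $\alpha$. We use a finite path as a formula, meaning that the path occurs starting now. Put $\mathit{blk}=\bigvee_{b\in B}\rho_b$ and
$$\mathit{shape}=\mathit{blk}\ \wedge\ \Big[\big(\mu\Rightarrow(\mathit{blk}\wedge\bigcirc^L(\mathit{blk}\vee\rho_{\rm end}))\big)\ \mathsf U\ \big(\rho_{\rm end}\wedge\bigcirc^Lu\big)\Big].$$

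This formula holds exactly when the trace continues with $\rho_{b_1}\cdots\rho_{b_j}\rho_{\rm end}$, for some $j\ge1$, followed by the action $u$. Such a continuation satisfies it by the claim. Conversely, let the until be witnessed at offset $i$, necessarily positive, and let $j$ be least with $jL\ge i$. By induction, the offsets $0,L,\dots,(j-1)L$ carry blocks $\rho_b$, and offset $jL$ carries a block. The claim then forces $i=jL$.

Translate $\chi$ into $\chi^\dagger$ by preserving Boolean connectives and setting
$$b^\dagger=\rho_b,\qquad(\bigcirc\psi)^\dagger=\bigcirc^L(\mathit{blk}\wedge\psi^\dagger),$$
$$(\psi_1\,\mathsf U\,\psi_2)^\dagger=\big(\mu\Rightarrow(\mathit{blk}\wedge\psi_1^\dagger)\big)\ \mathsf U\ (\mathit{blk}\wedge\psi_2^\dagger).$$
The translated operators inspect only block starts and cannot pass $\rho_{\rm end}$. By induction on $\chi$, a continuation of the above shape satisfies $\chi^\dagger$ exactly when $b_1\cdots b_j\models\chi$. Choose a path $\pi$ from $X_0$ to $x$, and let
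$$\varphi=\pi\wedge\bigcirc^{|\pi|}(\mathit{shape}\wedge\chi^\dagger).$$

**The histories.** Choose an infinite path $\gamma$ from $x$ whose first action is $u$. Put $v=\operatorname{lab}(\pi)$, $v'=\operatorname{lab}(\mu\alpha)$, and $\xi=\operatorname{lab}(\rho_{\rm end}\gamma)$. Then $\eta(b_1\cdots b_j)$ is the history of $\pi\rho_{b_1}\cdots\rho_{b_j}\rho_{\rm end}\gamma$. In the same way, each model with matching labels gives a trace of $T_\varphi$ with this history.

Conversely, a trace of $T_\varphi$ with this history encodes a model of $\chi$. No block begins with $u$, so the first block boundary at which $u$ occurs shows that this model has length $j$. Its labels then match block by block. ∎

**Lemma 6.** If $R$ has type III, then for every finite group $G$ there is a complete-trace formula $\varphi$ such that $G$ divides every filter supporting $T_\varphi^\exists$.

*Proof.* Let $x$ be ambiguous and branching. By concatenating the witnessing loops, we obtain two families of loops at $x$. The loops $(\sigma_g)_{g\in G}$ have a common length and distinct labels. The loops $(\tau_c)_{c\in G}$ are distinct and have a common label.

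Apply Lemma 5 with $B=G\times G$ and $z_{(g,c)}=\sigma_g\tau_c$. Let $\chi$ say of $(g_1,c_1)\cdots(g_j,c_j)$ that
$$c_1=1,\qquad c_{i+1}=c_ig_i\ \ (i<j),\qquad c_jg_j=1.$$
The history $\eta$ depends only on $g_1,\dots,g_j$, and its traces lie in $T_\varphi^\exists$ exactly when $g_1\cdots g_j=1$.

Now apply Lemma 1 with $\Gamma=G$ and $\kappa(g)=v'\operatorname{lab}(z_{(g,1)})$. For a given $s$, use the tail $\kappa(\langle s\rangle^{-1})\,\xi$. ∎

**Lemma 7.** If $R$ has an ambiguous state, then for each $k\ge2$ there is a complete-trace formula $\varphi$ of size $O(k)$ such that every filter supporting $T_\varphi^\exists$ has $2^{\Omega(2^k)}$ states. The constant in $O(k)$ depends on $R$.

*Proof.* Apply Lemma 5 with $B=\{0,1\}^3$ and with eight distinct loops $z_b$ that share a label. The history $\eta$ then depends only on the length $j$ of its argument, and has the form $\eta_j=vW^j\xi$.

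View a word over $B$ as three tracks, and let $\chi_k$ say the following.

- The first track marks a division of the word into rows of exactly $k$ letters.
- The second track holds the same $k$-bit number $P\ge2$ in every row.
- The third track holds a $k$-bit counter. It is 1 in the first row and increases by one from row to row, except that $P$ is followed by 1. It equals $P$ in the last row.

The first row takes $O(k)$ subformulae to delimit. Corresponding bits of adjacent rows are compared using a constant number of occurrences of $\bigcirc^k$. Row-wide tests and carry propagation use a constant number of untils that stop at the end of the row. So $\chi_k$ has size $O(k)$. It has a model of length $ki$ exactly when $i$ belongs to
$$I=\{i\ge1: i\text{ has a prime factor smaller than }2^k\}.$$

Let a filter with state set $Q$ support the resulting task $T_\varphi^\exists$. The states $q_1\cdot vW^j$ are eventually periodic in $j$, with some period $d\le|Q|$. Apply (F1) to each residue class modulo $d$. The truth value of the supporting formula on $\eta_j$ is eventually $d$-periodic, and hence so is membership in $I$.

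Suppose that a prime $P<2^k$ does not divide $d$, and let $\Pi$ be the product of the other primes below $2^k$. Choose a large $i$ with $i\equiv0\pmod P$ and $i\equiv1\pmod\Pi$. Then $i\in I$ and $i+d\Pi\notin I$, a contradiction. So $d$ is divisible by the product of all primes below $2^k$, which is $2^{\Omega(2^k)}$ by Chebyshev's estimate. ∎

## VII. Punchline: What a grounding must contain

Let $M_R(k)$ be the least number such that, for every complete-trace formula $\varphi$ of size at most $k$, some filter with at most $M_R(k)$ states supports $T_\varphi^\forall$.

**Theorem 3.** Let $R$ be a finite system with $n$ states and at least two actions, and let $\varphi$ range over complete-trace LTL formulae.

1. If $R$ has type I, the single filter $F^\circ$ supports every guarantee $T_\varphi^\forall$. Hence $M_R(k)\le n!$ for all $k$, with equality for $R_n$ once $k$ is large enough.
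2. If $R$ has type II, every guarantee is supported by $F^\circ\times C_m$, for some $m$ depending on $\varphi$.
3. If $R$ has type III, then for every finite group $G$ there is a guarantee such that $G$ divides every filter supporting it.

For types II and III, $M_R(k)=2^{2^{\Theta(k)}}$, with constants depending on $R$. In particular, one finite filter supports all guarantees if and only if $R$ has type I.

*Proof.* The tasks $T_\varphi^\forall$ and $T_{\neg\varphi}^\exists$ are complementary, so the same filters support them. Items 1 and 2 follow from Lemma 4. The equality in item 1 follows from Theorem 2, since $R_n$ has type I and a posable task is its own guarantee. Item 3 is Lemma 6, and Lemma 7 gives the lower bound on $M_R(k)$.

For the upper bound, take the product of $R$ with a Büchi automaton for $\neg\varphi$, reading only histories. By (F3), it has an equivalent deterministic Rabin automaton with $2^{2^{O(k)}}$ states. Use that automaton as the filter. Its acceptance condition is a Boolean combination of formulae $\Box\Diamond q$, so it supports $T_{\neg\varphi}^\exists$. ∎

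For type III, no fixed filter together with clocks can suffice, because a nonabelian simple group dividing $F\times C_m$ must divide $F$. The results are collected below.

| Tasks | Systems | Grounding | Filter states | Details |
|---|---|---|---|---|
| Posable LTL tasks | All | One ranking filter | $n!$, worst-case optimal | Theorems 1, 2 |
| LTL guarantees | Type I | One ranking filter | $n!$, worst-case optimal | Lemma 4, Theorem 2 |
| LTL guarantees | Type II | Ranking and a clock | $2^{2^{\Theta(k)}}$ | Theorem 3 |
| LTL guarantees | Type III | Every finite group is needed | $2^{2^{\Theta(k)}}$ | Theorem 3 |

The last two rows assume $|U|\ge2$, and their counts refer to the smallest supporting filters.

The first two rows have a consequence for planning. We use a theorem of Rabinovich and Thomas [19]. Suppose that two players alternately choose letters from finite alphabets, and that the winning condition is definable in first-order logic with order, as every LTL condition is. Then one player has a winning strategy whose moves are defined by first-order conditions on the play so far.

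**Corollary 2.** Suppose that $T_\varphi$ is posable and $F=F_{\rm rank}$, or that $R$ has type I and $F=F^\circ$. If some plan achieves $T_\varphi$, then so does a plan that selects its actions by first-order conditions on the $F$-annotated history so far.

*Proof.* Let $Z$ be the set of annotated histories of traces violating $\varphi$. For type I, $Z$ is LTL-definable by Lemma 4.

In the posable case, $Z$ is defined by three LTL conditions: the annotation is correctly initialized and updated; $m_1\le|X_0|$; and the substituted formula fails. The second condition expresses feasibility. It is necessary by the proof of Theorem 1. It is sufficient because it prevents the thread from taking the value $n+1$, so that (2) yields a trace.

Consider the game in which the robot chooses $u_t$, an opponent chooses $(r_t,y_t)$, and the robot wins if the play avoids $Z$. A plan achieving $T_\varphi$ is a winning strategy, so the robot has a first-order winning strategy. Supplied with the true rankings, that strategy is a plan achieving $T_\varphi$. ∎

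In these cases, all the modular counting that a plan needs can be done by a filter that is independent of the task.

## VIII. Conclusion and outlook

For finite robots, the gap between posing an LTL task on histories and specifying it there is closed by keeping the states in order. The worst-case cost is exactly $n!$ filter states. The same cost covers guarantees of arbitrary LTL tasks when no two loops at a state look alike to the robot. With two or more actions, a single such pair of loops rules out every task-independent finite filter.

Two questions remain open here. First, the lower bounds for types II and III use formulae that mention actions and observations as well as states. State propositions suffice when consecutive states determine the letter between them, but not in general: if $f(x,u)=X$ everywhere and there is no sensor, every state-trace formula has a trivial guarantee. A classification for state-trace formulae alone would need a different criterion. Second, $n!$ is a worst-case figure, and we do not know how to compute the smallest universal filter for a particular robot.
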